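# Locality and Complexity of Exact Rank Certificates for Coordinate-View Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An affine coordinate-view presentation over $\mathbb F_q$, with $L$ views of minimum rank $t^*$, defines a graph $G$ with $\alpha(G)\le q^{t^*}$ and logarithmic Shannon capacity $\Theta(G)\le t^*\log q$. Simas proved equality for $L\le q$, showed that detecting a linear code of size $q^{t^*}$ is NP-complete, and asked which presentations have any code of that size.

The answer is local. For every affine presentation, pairwise ranks partition the views into clusters, and $\alpha(G)$ is the minimum of the independence numbers of the cluster graphs. Each cluster reduces to dimension at most $(L+1)^{2L}$. Hence $\alpha(G)$ is computable in time $f(L)$ plus a polynomial in the input size. For each fixed $L$, capacity exactness is also decidable in polynomial time, using a finite table whose existence is proved non-effectively. Both rank bounds are exact whenever every two views have joint rank at least $t^*+24L/q$. When $L$ is unrestricted, deciding $\alpha(G)=q^{t^*}$ is NEXP-complete over every fixed finite field.

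**Keywords:** confusability graphs; Shannon capacity; common transversals; subspace arrangements; parameterized complexity

**MSC 2020:** 05C69; 05B35; 94A24; 68Q17

## 1. Introduction

A list of coordinate sets on an affine subspace of $\mathbb F_q^d$ describes a zero-error channel. The listed sets are the views, and two states are adjacent in the confusability graph $G$ when they agree on some view. Independent sets are one-shot codes. Their logarithmic growth rate in strong powers is the Shannon capacity $\Theta(G)$ [2].

Simas [1] bounds both quantities by linear algebra. If $t(S)$ is the rank of the projection onto $S$, and $t^*$ is the least rank of a view, then
$$
\alpha(G)\le q^{t^*},\qquad \Theta(G)\le t^*\log q .
$$
An independent set of size $q^{t^*}$ is a *section*, and it makes both bounds exact. The field-size theorem of [1] supplies a linear section when the number $L$ of views is at most $q$. In general, the existence of a linear section is NP-complete. Linear sections do not cover all equality cases: [1] gives a ternary example with only nonlinear sections, and ends by asking which presentations have a section.

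Three binary views show what a count of views misses. Let the states be pairs $(x,y)\in\mathbb F_2^t\times\mathbb F_2^t$, and let the views reveal $x$, $y$ and $x+y$. For $t=1$ the graph is complete. For $t\ge2$, any $\omega\in\mathbb F_{2^t}\setminus\mathbb F_2$ gives the linear section $\{(x,\omega x)\}$. The parameters $L$ and $q$ are the same in both cases. What changes is the *distance*
$$
\delta(i,j)=t(S_i\cup S_j)-t^*
$$
between views. The main theorem shows that every obstruction to a section, linear or not, already occurs among views whose mutual distances are bounded in terms of $L$.

**Contributions.**

1. **Locality.** Every presentation has a partition of its views into clusters $C$ such that
$$
\alpha(G)=\min_C\alpha(G_C),
$$
where $G_C$ uses only the views in $C$. Each $G_C$ reduces to a core of dimension at most $(L+1)^{2L}$. Sections and linear sections are decided core by core (Theorem 4.4).

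2. **Algorithms for few views.** The independence number and both section problems are fixed-parameter tractable in $L$ alone (Corollary 4.5). The tractable parameter in [1] is the ambient rank, which is unrestricted here. For fixed $L$, the equality $\Theta(G)=t^*\log q$ is decidable in polynomial time. That algorithm contains a finite table which the proof does not compute (Theorem 4.7).

3. **Exact capacity beyond the field-size bound.** If all distances are at least $D$ and $L\le qD/24$, there is a linear section (Theorem 5.1). This allows arbitrarily many views over a fixed field.

4. **Complexity of the section problem.** For each fixed $q$ and unrestricted $L$, section existence is NEXP-complete (Theorem 6.2). It therefore has no polynomial-time criterion and no efficiently checkable short certificates, unconditionally. The rank certificate is always within $\log L$ of capacity, and this guarantee is asymptotically optimal for polynomial-time upper bounds unless P = NP (Proposition 6.3).

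**Roadmap.** Sections 2 and 3 give the model and a random slicing lemma. Section 4 proves locality, Section 5 treats separated views, and Section 6 proves the hardness results. Section 7 discusses earlier work.

## 2. Model and Basic Quantities

### 2.1 Presentations and sections

Translating the state family does not change its graph. A *presentation* is therefore a subspace $V\le\mathbb F_q^d$, given by a generator matrix, together with views $S_1,\dots,S_L\subseteq[d]$, where $L\ge1$. Put
$$
K_i=\ker(\pi_{S_i}|_V),\qquad W_i=K_i^\perp\le V^* .
$$
Then $\dim W_i=t(S_i)$ and $\dim(W_i+W_j)=t^*+\delta(i,j)$. From now on, $t$ abbreviates $t^*$.

Distinct $x,y\in V$ are adjacent when $x-y\in\bigcup_iK_i$. Any nonempty list of subspaces of a finite vector space defines a graph by this rule. Every such list comes from a presentation of polynomial size: use a basis of each $W_i$ as a block of coordinates, and add a basis of $V^*$ as a block belonging to no view.

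A section is *linear* if it is a subspace. Write
$$
\Gamma(G)=t\log q-\Theta(G)
$$
for the capacity gap.

**Theorem 2.1 (Rank and field-size bounds, Simas [1]).** *Every presentation has $\alpha(G)\le q^t$ and $\Gamma(G)\ge0$. A section gives $\Gamma(G)=0$. If $L\le q$, a linear section exists.*

The fibers of a minimum-rank view are $q^t$ cliques. Partitioning a code by the fibers of its first $n-1$ letters gives $\alpha(G^{\boxtimes n})\le q^{t(n-1)}\alpha(G)$. Thus a section exists exactly when some finite block length attains the rank bound.

### 2.2 Graph comparisons

Two vertices are *separated* if they are distinct and nonadjacent. Write $H\preceq H'$ if some vertex map from $H$ to $H'$ preserves separation. Both $\alpha$ and $\Theta$ are monotone in this order.

Let $N\cdot H$ be the disjoint union of $N$ copies of $H$. It has independence number $N\alpha(H)$ and capacity $\log N+\Theta(H)$.

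The *meet* $\bigwedge_cH_c$ has vertex set $\prod_cV(H_c)$. Two tuples are separated when they are separated in every factor. Hence $H\preceq\bigwedge_cH_c$ exactly when $H\preceq H_c$ for all $c$. Taking $H$ edgeless gives
$$
\alpha\Big(\bigwedge_cH_c\Big)=\min_c\alpha(H_c). \tag{1}
$$

**Lemma 2.2 (Quotients).** *Let $R\le V$ meet every $K_i$ trivially. Let $G/R$ be the graph on $V/R$ with kernels $(K_i+R)/R$. The preimage of an independent set of $(G/R)^{\boxtimes n}$ is independent in $G^{\boxtimes n}$. In particular,*
$$
\alpha(G)\ge|R|\,\alpha(G/R),\qquad \Theta(G)\ge\log|R|+\Theta(G/R).
$$

*Proof.* Take two distinct words in the preimage. If their images differ, a position separating the images separates the words. Otherwise the words differ somewhere by a nonzero vector of $R$, which lies in no kernel. ∎

## 3. Random Slicing Preliminary

A family of subspaces is *dependent* if its sum is not direct. The next lemma shows that common random slices of distant subspaces are rarely dependent. The bound involves neither $t$ nor $\dim V$.

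**Lemma 3.1 (Random slicing).** *Let $Y_1,\dots,Y_m\le V^*$ satisfy $\dim(Y_c+Y_{c'})\ge t+D$ for $c\ne c'$. Suppose $\dim Y_c=t+b_c+w_c$ with integers $b_c,w_c\ge0$, and let $0\le u\le t$.*

*Choose $t-u$ common vectors, and $b_c$ private vectors for each $c$, all independently and uniformly from $V$. Let $Y_c(u)$ consist of the functionals in $Y_c$ that vanish on the common vectors and on the private vectors of $c$.*

*For $J\subseteq[m]$ of size $j\ge2$, the family $(Y_c(u))_{c\in J}$ is minimally dependent with probability at most*
$$
q^{\,(j-1)u+\sum_{c\in J}w_c-D}.
$$

*Proof.* A minimally dependent family has a relation $\sum_{c\in J}\omega_c=0$ with $0\ne\omega_c\in Y_c(u)$. By minimality, the $\omega_c$ span a space of dimension $j-1$.

The number of zero-sum tuples in $\prod_{c\in J}Y_c$ is
$$
q^{\sum_J\dim Y_c-\dim\sum_JY_c}\le q^{(j-1)t+\sum_J(b_c+w_c)-D}.
$$
Fix such a tuple with nonzero entries and span of dimension $j-1$. All its entries vanish on the common vectors with probability $q^{-(j-1)(t-u)}$. Independently, they vanish on their respective private vectors with probability $q^{-\sum_Jb_c}$. A union bound finishes the proof. ∎

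## 4. Clusters and Locality of the Rank Certificate

### 4.1 Clusters and cores

**Definition 4.1 (Cluster, core, demand).** For an integer $\ell\ge0$, link distinct views $i,j$ when $\delta(i,j)\le\ell$. The connected components are the *$\ell$-clusters*. For a cluster $C$, put
$$
Z_C=\bigcap_{i\in C}K_i,\qquad U_C=\sum_{i\in C}K_i .
$$
Its *core* $H_C$ is the graph on $U_C/Z_C$ with kernels $K_i/Z_C$, $i\in C$. Its *demand* is $e_C=t-\operatorname{codim}U_C$ if $|C|\ge2$. A singleton has a one-vertex core and is assigned $e_C=0$.

The kernels $K_i/Z_C$ define on $V/Z_C$ a disjoint union of copies of $H_C$, one for each coset of $U_C$. The graph $G_C$ replaces each vertex of this union by a clique. Therefore
$$
\alpha(G_C)=q^{t-e_C}\alpha(H_C)\qquad(|C|\ge2). \tag{2}
$$

**Lemma 4.2 (Cluster width).** *An $\ell$-cluster with $|C|\ge2$ satisfies*
$$
t-(|C|-1)\ell\le\operatorname{codim}U_C\le\operatorname{codim}Z_C\le t+(|C|-1)\ell .
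$$

*Proof.* We have $Z_C^\perp=\sum_{i\in C}W_i$ and $U_C^\perp=\bigcap_{i\in C}W_i$. Order $C$ so that each view $i$ after the first is linked to an earlier view $j$.

The first two spaces have sum of dimension at most $t+\ell$. Each later $W_i$ enlarges the running sum by at most $\dim(W_i+W_j)-\dim W_j\le\ell$.

The running intersection starts with dimension at least $t$. It lies in $W_j$, so intersecting it with $W_i$ lowers its dimension by at most $\dim(W_i+W_j)-\dim W_i\le\ell$. ∎

### 4.2 Decoupling distant clusters

For an integer $u\ge0$ that is at least every demand, define
$$
M(u)=\bigwedge_C\big(q^{u-e_C}\cdot H_C\big).
$$
This graph is defined for $u=t$ and, by Lemma 4.2, for $u\ge L\ell$. It records the cores and demands, but not the relative position of the clusters in $V$.

**Proposition 4.3 (Decoupling).** *Let $u=t$ or $L(\ell+1)\le u\le t$. Suppose views in different $\ell$-clusters have distance greater than $L(u+\ell+1)$. Then there is a subspace $R$ of dimension $t-u$, meeting every kernel trivially, such that*
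$$
G\preceq M(t),\qquad M(u)\preceq G/R .
$$
*If every core $H_C$ has an independent subspace of dimension at least $e_C$, then $G$ has a linear section.*

*Proof.* For $|C|\ge2$, the map $V\to V/Z_C$ gives $G\preceq q^{t-e_C}\cdot H_C$. For a singleton, the same comparison is given by any minimum-rank view. Hence $G\preceq M(t)$.

Apply Lemma 3.1 to the spaces $Y_C=Z_C^\perp$, with $D=L(u+\ell+1)+1$. For $|C|\ge2$, take $b_C=0$, so that $0\le w_C\le(|C|-1)\ell$. For $C=\{i\}$, take $b_C=t(S_i)-t$ and $w_C=0$. Summing over all $J$, the family of all $Y_C(u)$ is dependent with probability at most
$$
2^Lq^{Lu+L\ell-D}\le\tfrac12 .
$$

If $u<t$, the common vectors are linearly dependent modulo a given $U_C$ with probability less than
$$
q^{t-u-\operatorname{codim}U_C}\le q^{L\ell-u}\le2^{-L}.
$$
This follows by summing over their nontrivial linear combinations. If $u=t$, the probability is zero. The total over all clusters is less than $L2^{-L}\le\frac12$.

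Fix an outcome avoiding both failures, and let $R$ be the span of the common vectors. Then $\dim R=t-u$, and $R\cap U_C=0$ for every $C$. For a singleton, $Y_C(u)$ has dimension at least $u$. Replace it by a subspace of dimension exactly $u$.

Put $P_C=Y_C(u)^\perp\le V$. Each $P_C$ contains $R$. Since the sum of the $Y_C(u)$ is direct, the natural map
$$
\psi:V/R\longrightarrow\prod_CV/P_C
$$
is surjective.

Let $Q_C$ be the graph on $V/P_C$ with kernels $(K_i+P_C)/P_C$, $i\in C$. We claim that
$$
Q_C\cong q^{u-e_C}\cdot H_C .
$$
For $C=\{i\}$, we have $K_i\le P_C$, so $Q_C$ is edgeless on $q^u$ vertices. For $|C|\ge2$, we have $P_C=Z_C+R$ and $U_C\cap P_C=Z_C$. Thus $(U_C+P_C)/P_C$ is a copy of the core space, with the same kernels. Its codimension in $V/P_C$ is $\operatorname{codim}U_C-(t-u)=u-e_C$. This proves the claim.

Choose a linear right inverse $\sigma$ of $\psi$. If $\sigma(x)-\sigma(y)\in(K_i+R)/R$ with $i\in C$, then $x_C$ and $y_C$ are not separated in $Q_C$. Hence $\sigma$ preserves separation, and $M(u)\preceq G/R$.

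For the last assertion, let $|C|\ge2$. Add the given independent subspace of the core to a complement of the core space in $V/P_C$. The sum is independent in $Q_C$ and has dimension at least $u$. For a singleton, $V/P_C$ itself is independent. So for every $C$ there is a linear injection $\mathbb F_q^u\to V/P_C$ with independent image. Combine these injections and compose with $\sigma$. The image is a $u$-dimensional independent subspace of $G/R$, and its preimage in $V$ is a linear section by Lemma 2.2. ∎

**Choice of scale.** Let $\kappa$ be any integer-valued function with $\kappa(\ell)\ge L(\ell+1)$. Define
$$
\ell_0=0,\qquad \ell_{k+1}=L\big(\kappa(\ell_k)+\ell_k+1\big). \tag{3}
$$
The cluster partitions coarsen as $k$ grows, and each has between $1$ and $L$ parts. Hence the $\ell_k$-clusters equal the $\ell_{k+1}$-clusters for some $k\le L-1$. Views in different clusters then have distance greater than $\ell_{k+1}$. Proposition 4.3 applies with
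$$
\ell=\ell_k,\qquad u=\min\{t,\kappa(\ell_k)\}. \tag{4}
$$

### 4.3 The locality theorem

**Theorem 4.4 (Locality).** *Put $\Delta=(L+1)^{2L}$. For every presentation, the ranks of single views and pairs of views determine in polynomial time a partition into clusters with the following properties.*

1. *Every core has dimension at most $\Delta$. Views in one cluster have distance at most $\Delta$.*
2. *The independence number is*
$$
\alpha(G)=\min_C\alpha(G_C)=\min_C q^{t-e_C}\alpha(H_C).
$$
*Some maximum independent set is a union of at most $q^\Delta$ cosets of one subspace.*
3. *A section exists exactly when $\alpha(H_C)\ge q^{e_C}$ for every $C$.*
4. *A linear section exists exactly when every $H_C$ has an independent subspace of dimension at least $e_C$.*

*Proof.* Use (3) and (4) with $\kappa(\ell)=L(\ell+1)$. Then $\ell_{k+1}+1\le(L+1)^2(\ell_k+1)$, so the chosen scale satisfies $\ell+1\le(L+1)^{2L-2}$. All scales have $O(L\log L)$ bits, and the partition is computable in polynomial time. Since $2(L-1)\ell\le\Delta$, Lemma 4.2 gives item 1.

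Proposition 4.3 and Lemma 2.2 give
$$
q^{t-u}\alpha(M(u))\le\alpha(G)\le\alpha(M(t)).
$$
By (1), both ends equal $\min_Cq^{t-e_C}\alpha(H_C)$. The lower bound is realized by a union of cosets of $R$. There are at most $q^u\le q^\Delta$ cosets, because $\alpha(G)\le q^t$.

By (2), the two minima in item 2 have the same terms for clusters with $|C|\ge2$. A singleton contributes at least $q^t$ to the first minimum and exactly $q^t$ to the second. A cluster containing a minimum-rank view contributes at most $q^t$ to both. Thus the minima agree. Item 3 follows.

One direction of item 4 is in Proposition 4.3. Conversely, let $T$ be a linear section and let $|C|\ge2$. Then $\dim(T\cap U_C)\ge e_C$, and $T\cap U_C$ maps injectively onto an independent subspace of $H_C$. Singletons impose no condition. ∎

**Corollary 4.5 (Fixed-parameter algorithm).** *There is a computable function $f$ such that $\alpha(G)$, section existence and linear-section existence are all computable in time $f(L)+\operatorname{poly}(\text{input size})$.*

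*Proof.* If $q\ge L$, use Theorem 2.1. Otherwise compute the cores by Gaussian elimination. Each has at most $L^\Delta$ vertices and can be searched exhaustively. ∎

**Corollary 4.6 (Local field-size condition).** *If every view has at most $q-1$ other views within distance $\Delta$, then a linear section exists and $\Theta(G)=t\log q$.*

*Proof.* Each cluster has at most $q$ views. By Theorem 2.1, each $G_C$ has an independent subspace of dimension $t$. For $|C|\ge2$, intersect it with $U_C$ as above, and apply item 4. ∎

### 4.4 Capacity with a fixed number of views

Identity (1) fails for capacity on general graphs [16]. The next argument therefore keeps the whole list of cores.

**Theorem 4.7 (Capacity gap for fixed $L$).** *Fix $L$ and a real $\gamma\ge0$. There exists a polynomial-time algorithm deciding whether a presentation with $L$ views has $\Gamma(G)\le\gamma$. In particular, for fixed $L$, exactness of the capacity certificate is in P.*

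*Proof.* By Theorem 2.1, assume $q<L$. The *type* of a presentation at scale $\ell$ consists of $q$ and the list of pairs $(H_C,e_C)$, up to isomorphism. By Lemma 4.2, only finitely many types occur at each scale.

A type $\tau$ determines the graphs $M(u)$. Put
$$
\Gamma_\tau(u)=u\log q-\Theta(M(u)).
$$
Using the same copy index in every factor gives $q\cdot M(u)\preceq M(u+1)$. Hence $\Gamma_\tau$ is nonincreasing.

Choose $\kappa(\ell)\ge L(\ell+1)$ so large that, for each type $\tau$ at scale $\ell$,
$$
\Gamma_\tau(u)\le\gamma\text{ for some }u
\quad\Longrightarrow\quad
\Gamma_\tau(\kappa(\ell))\le\gamma .
$$
Given a presentation, choose $\ell$ and $u$ by (3) and (4), and let $\tau$ be its type. Proposition 4.3 and Lemma 2.2 give
$$
\Gamma_\tau(t)\le\Gamma(G)\le\Gamma_\tau(u).
$$
Since $u$ is either $t$ or $\kappa(\ell)$, we obtain $\Gamma(G)\le\gamma$ if and only if $\Gamma_\tau(u)\le\gamma$.

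Only the scales $\ell_0,\dots,\ell_{L-1}$ can be chosen, and $u\le\kappa(\ell)$. Thus only finitely many pairs $(\tau,u)$ arise. Store the scales, the corresponding values of $\kappa$, and the answers for these pairs. The algorithm computes $(\tau,u)$ by Gaussian elimination and looks up the answer. ∎

The proof does not provide a procedure that constructs this table from $L$ and $\gamma$.

## 5. Separated Views Beyond the Field-Size Bound

When all pairs of views are distant, a separation linear in $L/q$ is enough.

**Theorem 5.1 (Separated-view exactness).** *Suppose $\delta(i,j)\ge24L/q$ for all $i\ne j$. Then a linear section exists. Consequently $\alpha(G)=q^{t}$ and $\Theta(G)=t\log q$.*

*Proof.* Put $\lambda=L/q$ and $D=\lceil24\lambda\rceil$. Use the experiment of Lemma 3.1 with $Y_i=W_i$, $b_i=t(S_i)-t$ and $w_i=0$.

First draw the private vectors. For each $i$, fix a $t$-dimensional subspace $X_i\le W_i$ vanishing on its private vectors. Then draw common vectors $v_1,\dots,v_t$, and put
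$$
X_i(u)=X_i\cap\{v_1,\dots,v_{t-u}\}^\perp\le Y_i(u).
$$
Let $\mathcal G_u$ be the event that every $X_i(u)$ has dimension $u$. The event $\mathcal G_t$ is certain. On $\mathcal G_0$, the vectors $v_1,\dots,v_t$ are linearly independent modulo every $K_i$, so they span a linear section.

Fix $1\le u\le t$, and put $p=q^{-u}$ and $\mu=\mu_u=Lp$. Condition on the private vectors and on $v_1,\dots,v_{t-u}$, assuming $\mathcal G_u$. Let $E_i$ be the event that $X_i(u)$ vanishes on the next vector. It has probability $p$, and $\mathcal G_{u-1}$ holds exactly when no $E_i$ occurs. We define an exceptional event $\mathcal B_u$ outside which this has conditional probability at least $8^{-\mu}$.

If $\mu\le\frac12$, take $\mathcal B_u=\varnothing$. The union bound gives $1-\mu\ge8^{-\mu}$.

If $\mu>\frac12$, put $k=2\lceil3\mu\rceil-1$. Then $k$ is odd, $k+1\ge6\mu$, and $k\le8\mu$. Let $\mathcal B_u$ be the event that some family of at most $k$ of the $X_i(u)$ is dependent. Outside $\mathcal B_u$, any $j\le k$ of the events $E_i$ occur together with probability $p^j$. The Bonferroni inequalities bound the probability that none occurs from below by
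$$
\sum_{j=0}^k(-1)^j\binom Ljp^j
\ge(1-p)^L-\binom L{k+1}p^{k+1}
\ge4^{-\mu}-64^{-\mu}
\ge8^{-\mu}.
$$
The middle step uses $1-p\ge4^{-p}$ and $\binom L{k+1}p^{k+1}\le(e\mu/(k+1))^{k+1}\le2^{-6\mu}$. The last uses $2^{-\mu}+16^{-\mu}\le1$.

Lemma 3.1 bounds the exceptional event:
$$
\Pr(\mathcal B_u)\le\sum_{j=2}^k\binom Ljq^{(j-1)u-D}
\le q^{-u-D}\sum_{j=2}^k\frac{\mu^jq^{2ju}}{j!}
\le e^{\mu}q^{2ku-u-D}.
$$
Since $uq^{1-u}\le1$, we have $\mu\le u\mu\le\lambda$. Thus $e^\mu\le q^{2\lambda}$ and $2ku\le16\lambda$. In both cases,
$$
\Pr(\mathcal B_u)\le q^{18\lambda-D-u}\le q^{-6\lambda-u}.
$$

We have shown that $\Pr(\mathcal G_{u-1})\ge8^{-\mu_u}\Pr(\mathcal G_u)-\Pr(\mathcal B_u)$. Also $\sum_u\mu_u\le L/(q-1)\le2\lambda$. Iterating gives
$$
\Pr(\mathcal G_0)\ge2^{-6\lambda}-q^{-6\lambda}\sum_{u=1}^tq^{-u}>0. \qquad\blacksquare
$$

Some growth of the separation with $L$ is necessary. A spread of $\mathbb F_q^{2D}$ consists of $q^D+1$ kernels at mutual distance $D$, and its graph is complete.

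## 6. Complexity of Section Existence

Throughout this section, $q$ is fixed.

### 6.1 Slope constraints

Let $V=A\oplus B$, and include $B$ among the kernels. For $0\ne h\in A$, a linear surjection $\theta:B\to\mathbb F_q^k$ with $k\ge1$, and $\beta\in\mathbb F_q^k$, put
$$
K(h,\theta,\beta)=\{(\lambda h,b):\lambda\in\mathbb F_q,\ \theta b=\lambda\beta\}.
$$
This subspace has dimension $\dim B+1-k\le\dim B$. If all further kernels have this form, then $t=\dim A$, and every section is the graph of a function $f:A\to B$.

The *slopes* of $f$ in direction $h$ are the vectors
$$
\lambda^{-1}\big(f(x+\lambda h)-f(x)\big),\qquad x\in A,\ \lambda\ne0 .
$$
No two distinct points of the graph of $f$ differ by an element of $K(h,\theta,\beta)$ exactly when no slope in direction $h$ has $\theta$-image $\beta$. One view therefore forbids one pattern of slopes.

These constraints are translation invariant. The following device makes a slope vary with the base point.

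Let $\Omega=\mathbb F_q^3$, and let $(\epsilon_p)_{p\in\Omega}$ be the standard basis of $\mathbb F_q^\Omega$. Call $F:\Omega\to\mathbb F_q^\Omega$ a *chart* if, for all distinct $x,x'\in\Omega$,
$$
\big(x-x',\,F(x)-F(x')\big)=\nu\,\big(p-p',\,\epsilon_p-\epsilon_{p'}\big)
$$
for some $\nu\ne0$ and $p\ne p'$. The allowed differences are closed under nonzero scalars. Hence being a chart is expressed by $O_q(1)$ forbidden slope patterns.

**Lemma 6.1 (Chart rigidity).** *The map $x\mapsto\epsilon_x$ is a chart. Every chart has the form*
$$
F(x)=c+\nu\,\epsilon_{p_0+\nu^{-1}x}
$$
*for some $c\in\mathbb F_q^\Omega$, $p_0\in\Omega$ and $\nu\ne0$.*

*Proof.* The first assertion is immediate. For the second, subtract a constant so that $F(0)=0$. The map $F$ is injective. For $x\ne0$, the vector $F(x)$ has coordinate sum zero and support of size two.

Suppose two such vectors have different supports. Their difference has support of size two, so the supports share exactly one point, and the vectors agree there. The supports therefore form a pairwise intersecting family of pairs.

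They cannot all lie in one three-element set, since $F$ would then take at most $q^2<|\Omega|$ values. Hence they form a star with center $p_0$ and at least three members. Vectors with different supports agree at $p_0$, so all the nonzero vectors have the same value $-\nu$ there. Thus $F(x)=\nu(\epsilon_{p(x)}-\epsilon_{p_0})$, where $p(0)=p_0$.

By the chart condition, the linear map $\epsilon_p\mapsto p$ sends $F(x)$ to $x$. This gives $p(x)=p_0+\nu^{-1}x$. ∎

Write points of $\Omega$ as $(s,a)\in\mathbb F_q\times\mathbb F_q^2$. Fix a nonconstant function $\zeta:\mathbb F_q^2\to\{0,1\}$. Define a nonzero linear form $\xi$ on $\mathbb F_q^\Omega$ by $\xi(\epsilon_{(s,a)})=s\,\zeta(a)$. For a chart with $p_0=(s_0,a_0)$,
$$
\xi F(1,a)-\xi F(0,a)=\zeta(a_0+\nu^{-1}a). \tag{5}
$$
This slope takes both Boolean values as $a$ varies. It will represent a universally quantified variable.

### 6.2 NEXP-completeness

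A *dependency quantified Boolean formula* consists of a CNF formula $\varphi(z_1,\dots,z_n,y_1,\dots,y_m)$ and sets $I_1,\dots,I_m\subseteq[n]$. It is true if there are Boolean functions $y_j(z)$, each depending only on $(z_i)_{i\in I_j}$, such that $\varphi(z,y(z))$ holds for every $z$. Deciding truth is NEXP-complete [3]. The CNF restriction loses nothing, since gate variables may depend on all of $z$. We may assume that each clause is nonempty and mentions no variable twice.

**Theorem 6.2 (Section existence is NEXP-complete).** *For every fixed prime power $q$, deciding whether a presentation over $\mathbb F_q$ has $\alpha(G)=q^{t^*}$ is NEXP-complete under polynomial-time many-one reductions. In particular, the problem is not in NP.*

*Proof.* For membership, guess the section and check all pairs in exponential time.

For hardness, take a formula as above and put
$$
A=\mathbb F_q\oplus(\mathbb F_q^2)^n,\qquad B=(\mathbb F_q^\Omega)^n\oplus\mathbb F_q^m .
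$$
Write points of $A$ as $(s,a_1,\dots,a_n)$ and functions $A\to B$ as $(F_1,\dots,F_n,g_1,\dots,g_m)$. Impose three conditions.

1. For each $i$, and each fixed value of the other variables, $F_i$ is a chart in $(s,a_i)$.
2. The function $F_i$ does not depend on $a_k$ for $k\ne i$. The function $g_j$ does not depend on $a_k$ for $k\notin I_j$.
3. Every slope of $(\xi F_1,\dots,\xi F_n,g_1,\dots,g_m)$ in direction $(1,0,\dots,0)$ is a Boolean vector satisfying $\varphi$.

Condition 1 uses $O_q(n)$ views. Condition 2 forbids the nonzero slopes of the relevant components along the relevant basis directions, using $O_q(n(n+m))$ views. Condition 3 uses $q-2$ views per variable to exclude non-Boolean values. It uses one further view per clause to exclude the falsifying pattern. The forms attached to distinct variables act on distinct blocks of $B$, so the maps $\theta$ are surjective. The presentation is computable in polynomial time.

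Suppose the formula is true, with functions $y_j$. Set
$$
F_i=\epsilon_{(s,a_i)},\qquad g_j=s\,y_j\big(\zeta(a_1),\dots,\zeta(a_n)\big).
$$
Conditions 1 and 2 hold. Every slope in condition 3 equals $(z,y(z))$ with $z_i=\zeta(a_i)$. Hence a section exists.

Conversely, suppose a section exists. By conditions 1 and 2, each $F_i$ is a single chart in $(s,a_i)$. By (5), there are $a_i^0,a_i^1\in\mathbb F_q^2$ with
$$
\xi F_i(1,a_i^b)-\xi F_i(0,a_i^b)=b\qquad(b=0,1).
$$
For $z\in\{0,1\}^n$, put $a^z=(a_1^{z_1},\dots,a_n^{z_n})$ and
$$
y_j(z)=g_j(1,a^z)-g_j(0,a^z).
$$
By condition 2, $y_j$ depends only on $(z_i)_{i\in I_j}$. By condition 3 at $(0,a^z)$, the vector $(z,y(z))$ is Boolean and satisfies $\varphi$. The formula is true.

Finally, NP $\ne$ NEXP by the nondeterministic time hierarchy theorem [4]. ∎

### 6.3 The additive gap

**Proposition 6.3 (Optimal additive guarantee).** *Every presentation has $\Gamma(G)\le\log L$. For fixed $q$ and $0<\varepsilon<1$, it is NP-hard to distinguish presentations with a linear section from presentations with $\Theta(G)=0$ and $t\log q\ge(1-\varepsilon)\log L>0$.*

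*Proof.* A closed neighborhood has at most $L|V|/q^t$ vertices. Greedy selection gives $\alpha(G)\ge q^t/L$, which proves the first claim.

Take a 3-CNF formula with $n$ variables and $m$ clauses, and put $N=qn+m$. Choose the least $t$ with $q^t\ge N^{\lceil1/\varepsilon\rceil}$. Let $A=\mathbb F_q^t$ and $B=(\mathbb F_q^n)^t$. For each $h\in A$ whose first nonzero coordinate is $h_i=1$, require block $i$ of every slope in direction $h$ to be a satisfying Boolean assignment. This uses $L\le q^tN\le q^{(1+\varepsilon)t}$ views, a polynomial number.

If $w$ satisfies the formula, the graph of $x\mapsto(x_1w,\dots,x_tw)$ is a linear section. Otherwise every vector of $A\oplus B$ lies in a kernel, so $G$ is complete. ∎

Thus, unless P = NP, no polynomial-time upper bound on $\Theta$ has error below $(1-\varepsilon)\log L$ on all presentations with $L\ge2$. For fixed $L$ the situation is different. Applying Theorem 4.7 at finitely many thresholds in $[0,\log L]$ gives a polynomial-time approximation of $\Theta$ to any fixed additive accuracy, with the same non-effective tables.

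## 7. Related Work

### 7.1 Common complements and transversals

The model, the rank certificate and the section problem are from Simas [1]. Its hardness results concern linear sections and binary nonlinear sections of rank one. Proposition 6.3 amplifies its encoding of clauses by views.

For kernels of equal dimension, a linear section is a common complement. Gruica and Ravagnani [5] estimate the number of common complements and recall the earlier existence result for at most $q$ subspaces. They use intersection dimensions to bound that number from above, while their lower bound is a union bound. For pairwise complementary kernels, the question is whether a partial spread extends, as studied by Govaerts [6] and De Boeck [7]. Theorem 5.1 allows intersecting kernels of unequal dimensions in any ambient space.

Sections of equal-dimensional kernels are common coset transversals. Kolountzakis [8] posed that problem for subgroups of abelian groups and obtained positive results under direct-sum hypotheses. Aivazidis, Loukaki and Sambale [9] give further conditions. Proposition 4.3 also rests on a direct sum, but produces it by slicing.

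Cutting all subspaces by a common generic hyperplane is the geometric Dilworth truncation of Lovász [10]. Lemma 3.1 is a quantitative use of that idea over small fields. Truncated inclusion–exclusion under limited independence is standard, as in [11], and so is the pigeonhole choice of scale.

### 7.2 Succinct constraints and graph capacity

Gottesman and Irani [12] proved NEXP-completeness for translation-invariant tiling problems. Greenfeld and Tao [13] force the solutions of tiling equations to be graphs of functions and then impose functional constraints. Section 6.1 follows that approach with subspaces as the only available sets. Lemma 6.1 is related to the rigidity of cliques in the Cayley graphs of Godsil and Rooney [14].

The meet of Section 2.2 is the complement of the categorical product of the complements. Simonyi [15] asked whether capacity satisfies the analogue of (1), and Zeiss [16] showed that it does not. This is why the proof of Theorem 4.4 gives no minimum formula for $\Theta$.

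## 8. Conclusion

A presentation has a section exactly when each cluster core meets its demand. The cores have dimension bounded in terms of the number of views, so the criterion is fixed-parameter tractable. With unrestricted views, the same question is NEXP-complete. For separated views, the capacity formula $\Theta(G)=t^*\log q$ holds up to $L=qD/24$.

The results leave three questions open.

1. *Core dimension.* Can $(L+1)^{2L}$ in Theorem 4.4 be replaced by a polynomial in $L$?
2. *Capacity locality.* Does $\Theta(G)=\min_C\Theta(G_C)$ hold for sufficiently distant affine clusters?
3. *Asymptotic exactness.* What is the complexity of deciding $\Gamma(G)=0$ for unrestricted $L$? Proposition 6.3 gives NP-hardness. Theorem 6.2 concerns attainment at finite length, and does not bound the capacity of its negative instances.
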